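# Additive and Multiplicative Gaps of Compress–Forward for the MIMO Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—The compress–forward lower bound, optimized over all distributions rather than Gaussian ones and taken without time sharing, is studied for the multiple-antenna complex Gaussian relay channel with independent noises. It is shown that compress–forward achieves at least one fifth of the cutset bound, for all channel gains and all numbers of antennas. The worst-case fraction is below one half at every value of the cutset bound, and tends to one half as that value tends to zero or infinity. It is also shown that compress–forward achieves within $\sqrt{m\log m}+O(\sqrt m)$ nats of noncoherent partial decode–forward, where $m$ is the smaller of the numbers of antennas at the two ends of the sender-to-relay link. This gap is the best possible, including its leading constant.

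## I. Introduction

The capacity of the relay channel [1] is usually estimated by three bounds of Cover and El Gamal [2]. The cutset bound is an upper bound. The partial decode–forward lower bound lets the relay recover part of the message, and the compress–forward lower bound lets it describe its observation without decoding.

Jin and Kim [3] compared these bounds for the Gaussian multiple-input multiple-output (MIMO) relay channel. With $t_1$ antennas at the sender, $r_2$ receiving and $t_2$ transmitting antennas at the relay, and $r_3$ antennas at the receiver, they proved the following.

- Partial decode–forward is within $\min(t_1,r_2)$ bits of the cutset bound. It achieves half of that bound even if it is noncoherent, that is, if the sender and relay inputs are independent.
- Compress–forward is within $\min(t_1+t_2,r_3)+r_2$ bits of the cutset bound.

They noted that no multiplicative gap is known for compress–forward and that Gaussian distributions do not give one. For example, on two scalar hops of signal-to-noise ratio (SNR) $s$ with no direct link, the Gaussian choice achieves $\log(1+s^2/(1+2s))$, while decoding achieves $\log(1+s)$. This suggests a question. Once all distributions are allowed, how much does a relay lose by compressing instead of decoding?

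Other additive gaps for compress–forward were obtained by Kolte, Özgür, and El Gamal [4] and by Ayoughi and Yu [5], who reached $\min(t_1,r_2)$ bits for a digital relay link. These results use Gaussian distributions and grow linearly with the size of the sender-to-relay link. For a single antenna, El Gamal, Mohseni, and Zahedi [6] improved the low-SNR behavior by time sharing. Without a direct link, compress–forward is the oblivious relaying of Sanderovich, Shamai, Steinberg, and Kramer [7], who observed that binary inputs can beat Gaussian ones; see [8] for the MIMO case with Gaussian inputs. It is also folklore that compress–forward applied to long blocks can imitate decoding. That observation gives no uniform estimate for the single-letter bound of a channel with arbitrary gain matrices.

This paper answers the question in both additive and multiplicative form.

- Compress–forward is within $\sqrt{m\log m}+O(\sqrt m)$ nats of noncoherent partial decode–forward, where $m=\min(t_1,r_2)$, uniformly in the gains and the power (Theorem 1).
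- On two-hop channels whose hops have equal capacity, the loss is $\sqrt{V\log V}+O(\sqrt V)$, where $V$ is the dispersion of the first hop, provided that this hop has rank at most $V^{4/3}$ (Theorem 2). Hence Theorem 1 is sharp (Proposition 2).
- The worst-case gap from the cutset bound is $n+o(n)$ bits when every array has $n$ antennas, and $\sqrt{m\log m}+O(\sqrt m)$ nats when the receiver has a single antenna (Proposition 3).
- Compress–forward always achieves one fifth of the cutset bound (Theorem 3).
- The fraction one half fails at every value of the cutset bound, but is recovered in the limits of small and large values (Theorem 4).

The constants in the $O(\cdot)$ terms are absolute but large, so the additive results improve on earlier ones only for large arrays. A term of the form $\sqrt{V\log V}$ also occurs in finite-blocklength coding under a long-term power constraint [9]. Here the blocklength is unlimited, and the antennas take over its role.

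Section II defines the model and states the results. Sections III and IV prove the additive and multiplicative results, respectively. Section V treats half-duplex channels. Two scalar lemmas are proved in the Appendix.

Logarithms are natural and rates are in nats unless bits are named. We write $|\cdot|$ for the determinant of a matrix, $\|\cdot\|$ for the Euclidean norm, $h$ for the binary entropy function, and $Q$ for the standard normal tail. We put $\operatorname{mmse}(S|Y)=\mathsf E\|S-\mathsf E[S|Y]\|^2$.

## II. Problem Setup and Main Results

The outputs at the relay and the receiver are
$$
Y_2=G_{21}X_1+Z_2,\qquad Y_3=G_{31}X_1+G_{32}X_2+Z_3,
$$
where $Z_2\sim\mathrm{CN}(0,I_{r_2})$ and $Z_3\sim\mathrm{CN}(0,I_{r_3})$ are independent. Each input has average power at most $P$, and the relay is strictly causal. Put
$$
G_{3*}=[G_{31}\ G_{32}],\qquad A=G_{21}^{\mathsf H}G_{21},\qquad B=G_{31}^{\mathsf H}G_{31},\qquad m=\min(t_1,r_2).
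$$
Let $C_{ji}$ be the point-to-point capacity of the link $G_{ji}$ at power $P$.

**Proposition 1** (Known bounds [2], in the forms given in [3]). *The capacity is at most*
$$
R_{\rm CS}=\max_K\min\bigl\{\log|I+G_{3*}KG_{3*}^{\mathsf H}|,\ \log|I+(A+B)K_{1|2}|\bigr\}.\tag{1}
$$
*Here $K\succeq0$ has blocks $K_1,K_{12},K_2$ with $\operatorname{tr}K_j\le P$, and $K_{1|2}\preceq K_1$ is the Schur complement of $K_2$. The capacity is at least*
$$
R_{\rm NPDF}=\sup\min\bigl\{I(X_1,X_2;Y_3),\ I(U;Y_2|X_2)+I(X_1;Y_3|X_2,U)\bigr\}\tag{2}
$$
*and at least*
$$
R_{\rm CF}=\sup\min\bigl\{I(X_1,X_2;Y_3)-I(Y_2;\hat Y_2|X_1,X_2),\ I(X_1;\hat Y_2,Y_3|X_2)\bigr\}.\tag{3}
$$
*The suprema are over all distributions $F(u,x_1)F(x_2)$ and $F(x_1)F(x_2)F(\hat y_2|y_2,x_2)$, respectively, that meet the power constraints.*

The subtracted term in (3) is usually conditioned on $Y_3$ as well, which makes no difference for independent noises. As in [3], there is no time-sharing variable. Direct transmission gives $R_{\rm CF}\ge C_{31}$.

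Define
$$
F_1(K_1,K_2)=\log|I+G_{31}K_1G_{31}^{\mathsf H}+G_{32}K_2G_{32}^{\mathsf H}|.
$$
We have $K\preceq2\operatorname{diag}(K_1,K_2)$, and $|I+M+N|\le|I+M||I+N|$ for $M,N\succeq0$. Thus a maximizer in (1) satisfies
$$
\begin{aligned}
R_{\rm CS}&\le2F_1(K_1,K_2)\le2(C_{31}+C_{32}),\\
R_{\rm CS}&\le\log|I+AK_1|+C_{31}\le C_{21}+C_{31}.
\end{aligned}\tag{4}
$$

The first result compares the two lower bounds.

**Theorem 1.** *For every $G_{21},G_{31},G_{32}$, and $P$,*
$$
R_{\rm NPDF}-R_{\rm CF}\le\sqrt{v\log v}+O(\sqrt v),\qquad v=\max\{2,\min(m,2R_{\rm NPDF})\}.
$$

For the converse, let $n$ be the rank of $G_{21}$, and let $s_1,\dots,s_n\ge0$ be the SNRs of its modes under water-filling. The dispersion [10] of this link is
$$
V=\sum_{j=1}^n\bigl(1-(1+s_j)^{-2}\bigr).
$$

**Theorem 2.** *Suppose that $G_{31}=0$ and $C_{21}=C_{32}=C$, so that $R_{\rm NPDF}=R_{\rm CS}=C$. If $V\ge2$ and $n\le V^{4/3}$, then*
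$$
R_{\rm CF}=C-\sqrt{V\log V}+O(\sqrt V).
$$

These theorems determine the largest loss, in terms of either the antennas or the rate.

**Proposition 2.** *For every $t_1,t_2,r_2,r_3\ge1$,*
$$
\sup_{G_{21},G_{31},G_{32},P}(R_{\rm NPDF}-R_{\rm CF})=\sqrt{m\log m}+O(\sqrt m).
$$
*For $R\ge2$, the supremum of the same difference over channels of all sizes with $R_{\rm NPDF}=R$ is $\sqrt{2R\log R}+O(\sqrt R)$.*

They also give bounds on $\Delta_{\rm CF}=R_{\rm CS}-R_{\rm CF}$.

**Proposition 3.** *For every $G_{21},G_{31},G_{32}$, and $P$,*
$$
\Delta_{\rm CF}\le\min\{t_1,r_3,\max(t_2,r_2)\}\log2+\sqrt{m\log m}+O(\sqrt m).
$$
*For given numbers of antennas, the supremum of $\Delta_{\rm CF}$ is at least*
$$
\max\bigl\{\min(t_1,t_2,r_3)\log2,\ \sqrt{m\log m}-O(\sqrt m)\bigr\}.
$$

When every array has $n$ antennas, the worst-case gap is therefore $n+o(n)$ bits. The bound in [3, Th. 3], with its parameter optimized, is $n\log_23$ bits.

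We next state the multiplicative results.

**Theorem 3.** *For every $G_{21},G_{31},G_{32}$, and $P$,*
$$
R_{\rm CS}\le5R_{\rm CF}.
$$

For $R>0$, let $\kappa(R)$ be the supremum of $R_{\rm CS}/R_{\rm CF}$ over channels of all sizes with $R_{\rm CS}=R$.

**Theorem 4.** *For every $R>0$, $\kappa(R)>2$. Moreover,*
$$
\lim_{R\to0}\kappa(R)=\lim_{R\to\infty}\kappa(R)=2.
$$

The best universal factor thus lies in $(2,5]$. We do not determine its value.

## III. Additive Gap

### A. Noncoherent Partial Decode–Forward

We first evaluate (2). Gaussian optimality for partial decode–forward is due to Gerdes, Hellings, Weiland, and Utschick [11]. The generalized eigenvalue construction below follows [12] and [13]. We include the argument because we need the structure of the optimizer.

Write $K_1=\Gamma\Gamma^{\mathsf H}$ with $\Gamma$ of full column rank, and put $\bar A=\Gamma^{\mathsf H}A\Gamma$ and $\bar B=\Gamma^{\mathsf H}B\Gamma$. Choose an invertible $\Omega$ with
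$$
\Omega^{\mathsf H}(I+\bar A)\Omega=I,\qquad \Omega^{\mathsf H}(I+\bar B)\Omega=\operatorname{diag}(\mu_j).
$$
Define $\Sigma$ by $\Omega^{\mathsf H}(I+\Sigma)\Omega=\operatorname{diag}(\max(1,\mu_j))$. Then $\Sigma\succeq\bar A$ and $\Sigma\succeq\bar B$. Put
$$
F_2(K_1)=\log|I+\Sigma|=\log|I+\bar A|+\sum_{j:\mu_j\ge1}\log\mu_j .
$$

**Lemma 1.** *We have $R_{\rm NPDF}=\sup_{K_1,K_2}\min\{F_1,F_2\}$, where $\operatorname{tr}K_j\le P$. For each $K_1,K_2$, the two terms in (2) equal $F_1$ and $F_2$ for a choice*
$$
X_1=L\xi+X',\qquad U=\xi\sim\mathrm{CN}(0,I_d),\qquad d\le m,
$$
*where $\xi,X',X_2$ are independent zero-mean Gaussian vectors. The matrix $L$ is injective, and its range meets the support of $X'$ only at zero.*

*Proof.* Let $K_j=\mathsf E X_jX_j^{\mathsf H}$, and write $X_1=\Gamma\bar X$ with $\mathsf E\bar X\bar X^{\mathsf H}=I$. Since the inputs are independent, the first term in (2) is at most $F_1$. Both $Y_2$ and $G_{31}X_1+Z_3$ are stochastically degraded versions of $Y^*=\Sigma^{1/2}\bar X+Z$, where $Z\sim\mathrm{CN}(0,I)$. The second term is therefore at most
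$$
I(U;Y^*)+I(\bar X;Y^*|U)=I(\bar X;Y^*)\le F_2.
$$

For equality, take $\bar X$ and $X_2$ Gaussian. Let $\Omega_+$ consist of the columns of $\Omega$ with $\mu_j\ge1$, and let $\Pi$ be the orthogonal projection onto their span. Set $X'=\Gamma\Pi\bar X$, and let $\xi$ be the coordinate vector of $(I-\Pi)\bar X$ in an orthonormal basis. The second term in (2) becomes
$$
\log|I+\bar A|+\log\frac{|I+\bar B\Pi|}{|I+\bar A\Pi|}
=\log|I+\bar A|+\log\frac{|\Omega_+^{\mathsf H}(I+\bar B)\Omega_+|}{|\Omega_+^{\mathsf H}(I+\bar A)\Omega_+|}=F_2 .
$$
Finally, $d$ is the number of positive eigenvalues of $\bar A-\bar B$, which is at most $\operatorname{rank}\bar A\le m$. ∎

### B. A Constellation Across the Antennas (Proof of Theorem 1)

We replace $\xi$ by a point of a finite constellation. The relay must be able to identify this point almost completely, while the receiver must still obtain nearly the information it would get from a Gaussian input.

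For a matrix $G$ with squared singular values $s_j$, put $w_j=s_j/(1+s_j)$ and
$$
\mathsf C(G)=\sum_j\log(1+s_j),\qquad \mathsf V(G)=\sum_jw_j(2-w_j).
$$
Note that $\mathsf V(G)\le\min\{\operatorname{rank}G,2\mathsf C(G)\}$.

**Lemma 2.** *Let $G,G',L$ have $d\ge1$ columns, and let $v\ge\max\{2,\mathsf V(G),\mathsf V(G')\}$. There are distinct points $\xi_1,\dots,\xi_M$ with $\|L\xi_i\|^2\le\operatorname{tr}LL^{\mathsf H}$ and the following property. Let $J$ be uniform on $\{1,\dots,M\}$, and let $Y=G\xi_J+Z$ and $Y'=G'\xi_J+Z'$ with standard complex Gaussian noises. Let $W$ be drawn from the posterior distribution of $J$ given $Y$. Then*
$$
\log M\ge\mathsf C(G)-\sqrt{v\log v}-O(\sqrt v),\tag{5}
$$
$$
H(W|J)=H(J|W)=O(\sqrt v),\tag{6}
$$
$$
I(J;Y')\ge\min\{\log M,\mathsf C(G')\}-O(\sqrt v).\tag{7}
$$

Posterior sampling is a standard one-shot decoder [14]. Fano's inequality would bound (6) in terms of $\log M$, which is unbounded for fixed $v$. We use the mean squared error instead.

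*Proof.* By enlarging the implied constants, we may assume that $v$ exceeds a large absolute constant.

*Step 1: Information density.* For $\xi\sim\mathrm{CN}(0,I_d)$, the information density of the channel $G$, in singular coordinates, is $\imath=\mathsf C(G)+T+N$, where
$$
T=\sum_jw_j(|\xi^{(j)}|^2-1),\qquad
N=\sum_j\Bigl[2\sqrt{w_j(1-w_j)}\operatorname{Re}\bigl(\overline{\xi^{(j)}}Z_j\bigr)-w_j(|Z_j|^2-1)\Bigr].
$$
Here $\mathsf E[N|\xi]=0$ and $\operatorname{Var}T\le\operatorname{Var}N=\mathsf V(G)$. Integrating first over $\xi$ and then over $Z$ gives, for $0<\lambda\le1/4$,
$$
\log\mathsf Ee^{-\lambda N}
=\sum_j\bigl[-\lambda w_j-\log\bigl(1-\lambda w_j-\lambda^2w_j(1-w_j)\bigr)\bigr]
\le\frac{\lambda^2\mathsf V(G)}2(1+O(\lambda)).\tag{8}
$$

Let $\gamma=1-v^{-1/2}$. A subscript $\gamma$ refers to the channel $G_\gamma=\sqrt\gamma\,G$, and a prime refers to $G'$. We have $\mathsf V(G_\gamma)\le v$ and
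$$
\mathsf C(G)-\mathsf C(G_\gamma)\le\frac{1-\gamma}{\gamma}\sum_jw_j\le2\sqrt v .
$$

*Step 2: The ensemble.* Let $\mathcal E$ be the set of $\xi$ such that
$$
\|L\xi\|^2\le\operatorname{tr}LL^{\mathsf H},\qquad |T_\gamma|\le12\sqrt v,\qquad |T'|\le12\sqrt v .
$$
The variable $\|L\xi\|^2-\operatorname{tr}LL^{\mathsf H}$ is a weighted sum of independent centered exponentials. If its variance is $\sigma^2$, its fourth moment is at most $9\sigma^4$. By Hölder's inequality its absolute mean is at least $\sigma/3$, so its negative part has mean at least $\sigma/6$. By the Cauchy–Schwarz inequality, it is nonpositive with probability at least $1/36$. Each of the other two conditions fails with probability at most $1/144$. Hence $\mathsf P(\mathcal E)\ge1/72$.

Put $\tau=\sqrt{v\log v}$ and
$$
M=\bigl\lfloor\exp\bigl(\mathsf C(G_\gamma)-12\sqrt v-\tau\bigr)\bigr\rfloor .
$$
If this is zero, the single point $0$ proves the lemma. Otherwise (5) holds. Draw the $M$ points independently from the Gaussian distribution conditioned on $\mathcal E$. They are almost surely distinct.

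Write $\mathsf E_c$ for the average over constellations. The conditioned density is at most $72$ times the Gaussian density. Jensen's inequality over the points that were not sent therefore gives
$$
\mathsf E_cH(J|Y_\gamma)\le\mathsf E\bigl[\log(1+72Me^{-\imath_\gamma})\,\big|\,\mathcal E\bigr],\tag{9}
$$
and likewise for $Y'$.

*Step 3: The relay.* Use $\log(1+x)\le x^\lambda/\lambda$ and (8) with $\lambda=\tau/v$. Since $\lambda^3v=O(1)$,
$$
\mathsf E_cH(J|Y_\gamma)\le\frac{72^2}{\lambda}e^{-\lambda\tau}\,\mathsf Ee^{-\lambda N_\gamma}
=O(\lambda^{-1}v^{-1/2})=O(1).
$$
Let $u_i=G\xi_i$. The I-MMSE identity [15] states that the derivative of $I(u_J;\sqrt t\,u_J+Z)$ in $t$ is $\operatorname{mmse}(u_J|\sqrt t\,u_J+Z)$. This error is nonincreasing in $t$, so
$$
(1-\gamma)\operatorname{mmse}(u_J|Y)\le I(J;Y)-I(J;Y_\gamma)\le H(J|Y_\gamma).
$$
Thus $\mathsf E_c\operatorname{mmse}(u_J|Y)=O(\sqrt v)$.

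The pair $(J,W)$ is exchangeable, so $H(W|J)=H(J|W)$. Also $\mathsf E\|u_W-u_J\|^2=2\operatorname{mmse}(u_J|Y)$. Bound $H(W|J)$ by the cross entropy with the conditional distribution proportional to $e^{-\|u_w-u_J\|^2}$. This gives
$$
H(W|J)\le2\operatorname{mmse}(u_J|Y)+\mathsf E\log\sum_ie^{-\|u_i-u_J\|^2}.
$$
For Gaussian $\xi$ and any fixed $u$, we have $\mathsf Ee^{-\|G\xi-u\|^2}\le e^{-\mathsf C(G)}$. The ensemble average of the last term is therefore at most $\log(1+72Me^{-\mathsf C(G)})\le\log73$. Hence $\mathsf E_cH(W|J)=O(\sqrt v)$.

*Step 4: The receiver.* For every constellation in $\mathcal E$, comparison with the Gaussian output distribution gives $I(J;Y')\le\mathsf C(G')+12\sqrt v$. Thus
$$
\Psi=\min\{\log M,\mathsf C(G')\}+12\sqrt v-I(J;Y')\ge0 .
$$
By (9) for $Y'$,
$$
\mathsf E_cH(J|Y')\le\log73+(\log M-\mathsf C(G'))^++12\sqrt v+72\,\mathsf E|N'|,
$$
so $\mathsf E_c\Psi=O(\sqrt v)$. Some constellation therefore has $H(W|J)+\Psi=O(\sqrt v)$. Both summands are nonnegative, which proves (6) and (7). ∎

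To prove Theorem 1, fix $K_1,K_2$, take the inputs of Lemma 1, and put $R=\min\{F_1,F_2\}$. The quantities
$$
R'=I(X_1;Y_3|X_2,\xi)\quad\text{and}\quad R''=I(X_1,X_2;Y_3|\xi)\ge R'
$$
do not depend on the distribution of $\xi$. If $R'\ge R$, then $R_{\rm CF}\ge C_{31}\ge R$. So assume that $R'<R$.

For Gaussian $\xi$, we have $I(\xi;Y_2)\ge R-R'$ and $I(\xi;Y_3)\ge(R-R'')^+$. Treat $X'$ and $X_2$ as noise, whiten, and add independent Gaussian noise if needed. This turns $Y_2$ into $Y=G\xi+Z$ and $Y_3$ into $Y'=G'\xi+Z'$, with
$$
\mathsf C(G)=R-R',\qquad \mathsf C(G')=(R-R'')^+ .
$$
Both $\mathsf V(G)$ and $\mathsf V(G')$ are at most $\min(d,2R)\le v$.

Apply Lemma 2, and choose $X_1=L\xi_J+X'$ and $\hat Y_2=W$. The power constraint holds. By the last statement of Lemma 1, $J$ is a function of $X_1$. Hence the two terms in (3) satisfy
$$
I(X_1,X_2;Y_3)-I(Y_2;W|X_1,X_2)\ge I(J;Y')+R''-H(W|J),
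$$
$$
I(X_1;W,Y_3|X_2)\ge I(J;W)+R'=\log M-H(J|W)+R'.
$$
By (5)–(7), both are at least $R-\sqrt{v\log v}-O(\sqrt v)$. Taking the supremum over $K_1,K_2$ completes the proof.

### C. Two-Hop Channels (Proof of Theorem 2)

For achievability, apply Lemma 2 with $L=K_1^{1/2}$ for the water-filling covariance $K_1$, and with $G=G_{21}L$, $G'=0$, and $v=V$. Take $X_1=L\xi_J$ and $\hat Y_2=W$, and let $X_2$ achieve $C_{32}$.

The converse rests on the next lemma, which shows that efficient compression is possible only if the relay can nearly recover the signal. Jin and Kim [3] use a conditionally independent copy of the relay observation given the input. We use a copy of the input given the observation. Gaussian transportation inequalities, of which (10) below is the simplest case, have been applied to relay channels in [16].

**Lemma 3.** *Let $Y=S+Z$, where $\mathsf E\|S\|^2<\infty$ and $Z\sim\mathrm{CN}(0,I)$ is independent of $S$. If $S\to Y\to W$ is a Markov chain, then*
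$$
\operatorname{mmse}(S|Y)\le2\bigl[I(Y;W|S)+I(S;Y|W)\bigr].
$$

*Proof.* Given $Y$, draw $S'$ from the posterior distribution of $S$, independently of $(S,W)$. Then
$$
I(Y;S'|S)\le I(Y;W|S)+I(S,Y;S'|W)=I(Y;W|S)+I(Y;S|W).
$$
A distribution with mean $a$ has relative entropy at least $\|a\|^2$ from $\mathrm{CN}(0,I)$. Therefore
$$
I(Y;S'|S)=I(Z;S,S')\ge\mathsf E\bigl\|\mathsf E[Z|S,S']\bigr\|^2.\tag{10}
$$
Put $e=\operatorname{mmse}(S|Y)$. Conditioning on $Y$ shows that $\mathsf E[Z^{\mathsf H}(S'-S)]=e$ and $\mathsf E\|S'-S\|^2=2e$. The Cauchy–Schwarz inequality and (10) give $e^2\le2e\,I(Y;S'|S)$. ∎

Since $R_{\rm CF}\le C$, we may assume that $V$ is large. Put $\ell=\log V$. Suppose that a distribution in (3) achieves $C-\delta$ with $\delta\le\sqrt{V\ell}$. We must show that $\delta\ge\sqrt{V\ell}-O(\sqrt V)$.

Let $S=G_{21}X_1$ and $W=(\hat Y_2,X_2)$. Since $G_{31}=0$, the two terms in (3) give $I(Y_2;W|S)\le\delta$ and $I(S;W)\ge C-\delta$. It follows that $I(S;Y_2|W)\le\delta$. Let $Y$ be the projection of $Y_2$ on the range of $G_{21}$, and express $S,Y\in\mathbb C^n$ in singular coordinates. By Lemma 3,
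$$
I(S;Y)\ge C-\delta,\qquad \operatorname{mmse}(S|Y)\le4\delta.\tag{11}
$$
Mutual information under an MMSE constraint was studied in [17]. We exploit (11) by comparing the fluctuations of two information densities.

*Step 1: The two densities.* Let $\varphi$, $p$, and $q$ be the densities of the noise, of $Y$, and of $\prod_j\mathrm{CN}(0,1+s_j)$, respectively. Put $w_j=s_j/(1+s_j)$ and
$$
\imath=\log\frac{\varphi(Y-S)}{q(Y)},\qquad
\jmath=\log\frac{\varphi(Y-S)}{p(Y)},\qquad
\Lambda=\imath-\jmath=\log\frac{p(Y)}{q(Y)} .
$$
The water-filling optimality conditions and the power constraint give
$$
\mathsf E\imath=C+\sum_j\frac{\mathsf E|S_j|^2-s_j}{1+s_j}\le C .
$$
Since $\mathsf E\jmath=I(S;Y)$, we obtain
$$
D(p\|q)=\mathsf E\Lambda\le\delta.\tag{12}
$$
Also $\mathsf P(\Lambda<-y)\le e^{-y}$ for $y\ge0$, so the negative part of $\Lambda$ has mean at most one.

Condition on $S=x$, and let $e(x)=\mathsf E\bigl[\|x-\mathsf E[S|Y]\|^2\,\big|\,S=x\bigr]$. The real gradient of $\jmath$ with respect to $Y$ is $2(x-\mathsf E[S|Y])$. The Gaussian Poincaré inequality, used in this way in [18], gives
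$$
\operatorname{Var}(\jmath\,|\,S=x)\le2e(x).\tag{13}
$$

On the other hand,
$$
\imath-\mathsf E[\imath|S=x]=\sum_j\bigl[2(1-w_j)\operatorname{Re}(\bar x_jZ_j)-w_j(|Z_j|^2-1)\bigr].\tag{14}
$$
Its variance is $\sigma^2(x)=V+2(a(x)-a_0)$, where
$$
a(x)=\sum_j(1-w_j)^2|x_j|^2,\qquad a_0=\sum_jw_j(1-w_j).
$$

We use Chatterjee's inequality [19, Th. 2.2]. If a $C^2$ function $f$ of a standard real Gaussian vector has finite fourth moment and variance $\sigma^2$, then its total variation distance from the normal distribution with the same mean and variance is at most
$$
2\sqrt5\,\sigma^{-2}\bigl(\mathsf E\|\nabla f\|^4\bigr)^{1/4}\bigl(\mathsf E\|\nabla^2f\|_{\rm op}^4\bigr)^{1/4}.
$$
For (14), in standard real coordinates, the Hessian has norm at most one. The gradient is a Gaussian vector with second moment at most $2\sigma^2(x)$, and hence fourth moment at most $12\sigma^4(x)$. Consequently
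$$
\mathsf P\bigl(\imath\le\mathsf E[\imath|S=x]-t\sigma(x)\,\big|\,S=x\bigr)\ge Q(t)-9/\sigma(x).\tag{15}
$$

*Step 2: Typical inputs.* Call $x$ *good* if
$$
e(x)\le4\delta\ell,\qquad \mathsf P(\Lambda<-\ell\,|\,S=x)\le\ell/V,\qquad a(x)\ge a_0-V/\ell .
$$
By Markov's inequality, each of the first two conditions fails with probability at most $1/\ell$.

For the third, let $\Theta=\sum_j(1-w_j)^2|Y_j|^2$, $\theta_0=\sum_j(1-w_j)$, and $\mathcal F=\{\Theta\le\theta_0-V/(2\ell)\}$. Under $q$, the variable $\Theta$ is a sum of independent exponentials with means $1-w_j\le1$. Chernoff's bound gives $q(\mathcal F)\le\exp(-V^2/(8n\ell^2))$. By (12), data processing, and $n\le V^{4/3}$,
$$
p(\mathcal F)\le\frac{8n\ell^2(\delta+\log2)}{V^2}=o(1/\ell).
$$
Given $S=x$, the variable $\Theta$ has mean $\theta_0+a(x)-a_0$ and variance at most $n+2a(x)$. If $x$ violates the third condition, this variance is at most $n+V$, and Chebyshev's inequality gives $\mathsf P(\mathcal F|S=x)\ge1/2$. So the third condition fails with probability $o(1/\ell)$. Altogether, $S$ is good with probability at least $1-3/\ell$.

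*Step 3: Comparison.* Fix a good $x$ and take $t=\sqrt\ell-1$. Then $\sigma^2(x)\ge V(1-2/\ell)$, and $Q(t)$ is at least a positive constant times $e^{\sqrt\ell}/\sqrt{V\ell}$. By (13),
$$
\mathsf P\bigl(\jmath<\mathsf E[\jmath|S=x]-\sqrt V\ \text{ or }\ \Lambda<-\ell\,\big|\,S=x\bigr)\le\frac{8\ell^{3/2}}{\sqrt V}+\frac\ell V .
$$
For large $V$, this is smaller than the right side of (15). Some outcome therefore satisfies all three inequalities
$$
\imath\le\mathsf E[\imath|S=x]-t\sigma(x),\qquad \jmath\ge\mathsf E[\jmath|S=x]-\sqrt V,\qquad \imath-\jmath\ge-\ell .
$$
Combining them yields
$$
\mathsf E[\Lambda|S=x]\ge t\sigma(x)-\sqrt V-\ell\ge\sqrt{V\ell}-O(\sqrt V).
$$
The inputs that are not good contribute at least $-1$ to $\mathsf E\Lambda$. By (12),
$$
\delta\ge(1-3/\ell)\bigl(\sqrt{V\ell}-O(\sqrt V)\bigr)-1=\sqrt{V\ell}-O(\sqrt V),
$$
which completes the proof.

*Remark 1.* The Gaussian water-filling input has $\operatorname{mmse}(S|Y)=\sum_jw_j\ge V/2$. The derivation of (11) holds for every $\delta$, so this input loses at least $V/8$ with any quantizer.

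### D. Worst-Case Gaps (Proofs of Propositions 2 and 3)

The upper bounds in Proposition 2 follow from Theorem 1. For the lower bounds, we may assume that $m$ or $R$ is large. Take $G_{31}=0$, let $G_{21}$ have $n$ modes of equal SNR $s$, and choose $G_{32}$ of rank one with $C_{32}=C_{21}$.

- The choice $n=s=m$ gives $m-1\le V\le m$.
- The choice $n=\lceil R^{5/4}\rceil$ with $n\log(1+s)=R$ gives $V=n(1-e^{-2R/n})=2R-O(R^{3/4})$.

Theorem 2 applies in both cases, which proves Proposition 2.

For Proposition 3, let $K$ attain (1). Put $E=G_{31}K_{12}G_{32}^{\mathsf H}$ and $N=I+G_{31}K_1G_{31}^{\mathsf H}+G_{32}K_2G_{32}^{\mathsf H}$. The Hermitian form $E+E^{\mathsf H}$ vanishes on the kernel of $E$, so it has at most $\min(t_1,t_2,r_3)$ positive eigenvalues. Also $E+E^{\mathsf H}\preceq N$. The first term in (1) thus satisfies
$$
\log|N+E+E^{\mathsf H}|\le F_1+\min(t_1,t_2,r_3)\log2.\tag{16}
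$$
In the notation of Section III-A,
$$
\log|I+\bar A+\bar B|\le\log|I+\Sigma+\bar B|\le F_2+(\operatorname{rank}\bar B)\log2,
$$
and the same holds with $\bar A$ and $\bar B$ exchanged. Hence the second term satisfies
$$
\log|I+(A+B)K_{1|2}|\le F_2+\min(\operatorname{rank}G_{21},\operatorname{rank}G_{31})\log2.\tag{17}
$$
Lemma 1, (16), (17), and Theorem 1 prove the upper bound.

The lower bound $\sqrt{m\log m}-O(\sqrt m)$ follows from Proposition 2. For the other one, put $k=\min(t_1,t_2,r_3)$. Let $G_{31}$ and $G_{32}$ equal $gI_k$ padded with zeros, and let the only nonzero entry of $G_{21}$ be $g'$, in position $(1,1)$. Independence of the inputs gives $R_{\rm CF}\le k\log(1+2g^2P/k)$. In (1), give each of the $k$ active pairs of inputs variances $P/k$ and correlation $\rho<1$. For large $g'$,
$$
R_{\rm CS}\ge k\log\bigl(1+2(1+\rho)g^2P/k\bigr).
$$
Letting $\rho\to1$ and $g\to\infty$ completes the proof.

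## IV. Multiplicative Gap

### A. A Universal Factor (Proof of Theorem 3)

The error terms of Theorem 1 are too large at moderate rates, so we use explicit scalar constellations instead.

**Lemma 4.** *Let $s>0$ and $Z\sim\mathrm{CN}(0,1)$. There exist an input $X$ with $\mathsf E|X|^2\le s$ and a discrete function $W$ of $X+Z$ such that*
$$
I(X;W)\ge\tfrac14\log(1+s),\qquad H(W|X)\le\tfrac12I(X;W).
$$

Apply Lemma 4 independently to the modes of $G_{21}$, at their water-filling SNRs. This gives an admissible $X_1$ and a function $W$ of $Y_2$ with
$$
I_0:=I(X_1;W)\ge C_{21}/4,\qquad I(Y_2;W|X_1)\le I_0/2.
$$
Let $\hat Y_2$ equal $W$ with probability $\theta$ and an erasure symbol otherwise, the choice being independent of all other variables. Let $X_2$ achieve $C_{32}$. Since $I(X_1,X_2;Y_3)\ge I(X_2;Y_3|X_1)=C_{32}$,
$$
R_{\rm CF}\ge\max_{0\le\theta\le1}\min\{C_{32}-\theta I_0/2,\ \theta I_0\}\ge\min\{C_{21}/4,\ 2C_{32}/3\}.
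$$
Thus $C_{21}\le4R_{\rm CF}$ or $2C_{32}\le3R_{\rm CF}$. In either case, (4) and $C_{31}\le R_{\rm CF}$ give $R_{\rm CS}\le5R_{\rm CF}$.

### B. Failure of the Factor Two (Proof of the First Statement of Theorem 4)

We construct a channel in which the loss of coherence alone costs almost a factor of two. The following lemma shows that compression has a further positive cost.

**Lemma 5.** *Fix $s<\infty$. Consider Markov chains $S\to Y=S+Z\to W$, where $S$ is scalar, $\mathsf E|S|^2\le s$, and $Z\sim\mathrm{CN}(0,1)$ is independent of $S$. Along any sequence of such chains with $I(Y;W|S)\to0$, we have $I(S;W)\to0$.*

Fix $R>0$ and let $0<\eta<1/2$. Define $\beta$ by $n\log(1+4\beta/n)=R$, with $n$ so large that $R/4\le\beta\le R/4+\eta$. Take $P=1$, $t_1=n+1$, $t_2=r_3=n$, $r_2=1$, and
$$
G_{32}=\sqrt\beta\,I_n,\qquad
G_{31}=\sqrt{\frac\beta{1-\eta}}\,[\,I_n\ \ 0\,],\qquad
G_{21}=\sqrt{\frac{e^R-1}\eta}\,[\,0\ \cdots\ 0\ \ 1\,].
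$$
Let $X_2\sim\mathrm{CN}(0,I_n/n)$. Let the sender transmit $\sqrt{1-\eta}\,X_2$ on its first $n$ antennas and an independent $\mathrm{CN}(0,\eta)$ variable on the last. Both terms in (1) equal $R$, so $R_{\rm CS}\ge R$.

Suppose that $R_{\rm CF}\ge R/2$ along a sequence $\eta\to0$. Choose distributions for which both terms in (3) are at least $R/2-\eta$. Let $\theta$ be the power on the last sender antenna, and put $S=G_{21}X_1$, $W=(\hat Y_2,X_2)$, and $\epsilon=I(Y_2;W|S)$. Mutual information in standard complex Gaussian noise is at most the total variance of the received signal. The first term therefore gives
$$
\frac R2-\eta\le\frac{\beta(1-\theta)}{1-\eta}+\beta-\epsilon,
\qquad\text{so that}\qquad
\epsilon+\frac{\beta\theta}{1-\eta}\le3\eta+\frac{\beta\eta}{1-\eta}.
$$
Hence $\epsilon\to0$ and $\mathsf E|S|^2=(e^R-1)\theta/\eta\le(e^R-1)(1+12/R)$. By Lemma 5, $I(S;W)\to0$.

Since $\hat Y_2$ and $Y_3$ are conditionally independent given the inputs, the second term gives
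$$
R/2-\eta\le I(S;W)+I(X_1;Y_3|X_2)\le I(S;W)+\beta/(1-\eta).
$$
The right side tends to $R/4$, a contradiction. So $R_{\rm CF}<R/2$ for small $\eta$.

Finally, decrease $P$ until $R_{\rm CS}=R$. This is possible by continuity and does not increase $R_{\rm CF}$. Hence $\kappa(R)>2$.

### C. High and Low Rates (Proof of the Second Statement of Theorem 4)

It remains to show that both upper limits are at most two. Let $R=R_{\rm CS}$. By [3, Prop. 4], $R/2\le R_{\rm NPDF}\le R$. Theorem 1 then gives $R_{\rm CF}\ge R/2-O(\sqrt{R\log R})$ for $R\ge2$, which settles $R\to\infty$.

For $R\to0$ we use flash signaling [20] along one beam. Put $\rho=R/2$, and assume that $C_{31}<\rho$, since otherwise direct transmission suffices. For $K$ attaining (1), put
$$
a=\operatorname{tr}AK_1,\qquad b=\operatorname{tr}BK_1,\qquad c=\operatorname{tr}G_{32}K_2G_{32}^{\mathsf H}.
$$
By (4), $a\ge\rho$ and $b+c\ge\rho$. The numerical range of $A+iB$ is convex by the Toeplitz–Hausdorff theorem. Hence there is a vector $x$ with
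$$
\|x\|^2=\operatorname{tr}K_1,\qquad x^{\mathsf H}Ax=a,\qquad x^{\mathsf H}Bx=b.
$$

Fix $\epsilon\in(0,1)$. Choose $p<1/e$ with $p\ell=(1-\epsilon)\rho$, where $\ell=\log(1/p)$. Send $X_1=\zeta x/\sqrt p$ with $\zeta\sim\mathrm{Bern}(p)$. All $o(\cdot)$ terms below refer to $\rho\to0$ with $\epsilon$ fixed, and are uniform over channels.

The relay extracts $\sqrt{a/p}\,\zeta+Z$, where $a/p\ge\ell/(1-\epsilon)$. Let $\hat Y_2$ indicate whether the real part exceeds $\sqrt{\ell/(1-\epsilon/2)}$. The false alarm probability is at most $p^{1/(1-\epsilon/2)}$, and the miss probability tends to zero. Therefore
$$
H(\hat Y_2|X_1)=o(\rho),\qquad I(X_1;\hat Y_2)\ge(1-\epsilon)\rho-o(\rho).\tag{18}
$$

Take $X_2$ Gaussian, with covariance a multiple of $K_2$ and received power $c'=\min(c,\rho)$. Then $I(X_2;Y_3|X_1)\ge\log(1+c')=c'-o(\rho)$.

The noise and interference in any direction of $Y_3$ have variance at most $1+\rho$. Hence $I(X_1;Y_3)\ge I(\zeta;\sqrt u\,\zeta+Z)$, where $u=\min\{\ell,\ b/(p(1+\rho))\}$. Given $\zeta=1$, the log-likelihood ratio $\mathcal L$ of this scalar channel is $\mathrm N(u,2u)$. Keeping only the divergence term for $\zeta=1$ gives
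$$
\begin{aligned}
I(X_1;Y_3)&\ge-p\,\mathsf E\log\bigl(p+(1-p)e^{-\mathcal L}\bigr)\\
&\ge p\bigl(\mathsf E\min(\ell,\mathcal L)-\log2\bigr)\\
&\ge p\bigl(u-\sqrt{2u}-\log2\bigr)\\
&\ge\min\{(1-\epsilon)\rho,\ b\}-o(\rho).
\end{aligned}
$$
Since $b+c'\ge\rho$, we obtain $I(X_1,X_2;Y_3)\ge(1-\epsilon)\rho-o(\rho)$. Together with (18), this shows that $R_{\rm CF}\ge(1-\epsilon)\rho-o(\rho)$. Letting $\epsilon\to0$ completes the proof.

## V. Half-Duplex MIMO Relay Channels

The two frequency-division models in [3] are special cases of the channel in Section II, so Theorems 1 and 3 apply to them. The two-hop channels of Theorem 2 belong to both classes.

In the sender frequency-division model, the sender has separate inputs toward the relay and the receiver, and the capacity equals $R_{\rm CS}$ [21], [3]. The channel in Section IV-B is of this type. Thus, for every $R>0$, there is a channel of capacity $R$ on which $R_{\rm CF}$ is less than half the capacity itself.

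In the receiver frequency-division model, the receiver observes the sender on $r_3'$ antennas and the relay on separate antennas. Here the coherent partial decode–forward rate $R_{\rm PDF}$ equals $R_{\rm NPDF}$ [3].

**Proposition 4.** *For every receiver frequency-division MIMO relay channel,*
$$
R_{\rm PDF}-R_{\rm CF}\le\sqrt{m\log m}+O(\sqrt m),
$$
$$
\Delta_{\rm CF}\le\min(t_1,r_2,r_3')\log2+\sqrt{m\log m}+O(\sqrt m).
$$

*Proof.* The first inequality follows from Theorem 1. For the second, Fischer's determinant inequality bounds the first term in (1) by $F_1$. Combine this with (17), Lemma 1, and Theorem 1. ∎

## Appendix

*Proof of Lemma 4.* First let $s\ge2$. On one real axis, use $M\ge2$ equiprobable points with spacing $\sqrt8$, centered at zero. Their power is $2(M^2-1)/3$. Round the output to the infinite grid containing these points.

The output index is the input index plus an independent integer $N$, with $\mathsf P(|N|\ge i)=2Q(4i-2)$ for $i\ge1$. Since $2Q(2)<0.0456$ and $2Q(6)<2\cdot10^{-9}$, direct evaluation gives $H(N)<0.22<\frac13\log2$. The output entropy is at least $\log M$. So each axis has conditional entropy at most $\frac13\log M$ and mutual information at least $\frac23\log M$.

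For $2\le s<4$, use $M=2$ on one axis, and note that $\frac23\log2>\frac14\log5$. For $s\ge4$, use both axes with the largest $M$ such that $4(M^2-1)/3\le s$. Then $1+s<4(M+1)^2/3\le M^4$, and the mutual information is at least $\frac13\log(1+s)$.

Now let $s<2$. The function $r\mapsto r(2\log(1/r)+6)$ increases on $(0,1/4]$ from zero to a value above two. Choose $r$ so that its value is $s$. Put $\ell=\log(1/r)\ge\log4$, and choose $p$ with $p(1-p)=r$. Define $x_0,x_1$ by $Q(x_0)=p/12$ and $Q(x_1)=(1-p)/12$, and let
$$
X=(\zeta-p)(x_0+x_1)/\sqrt2,\qquad \zeta\sim\mathrm{Bern}(p).
$$
Both $x_i$ exceed $1.2$, so $Q(x_i)\le\frac13e^{-x_i^2/2}$. Hence
$$
\mathsf E|X|^2\le r(x_0^2+x_1^2)\le r(2\ell+4\log4)\le s.
$$

Let $W$ indicate whether the real part of the output exceeds the lower signal point by more than $x_0/\sqrt2$. The two error probabilities are $p/12$ and $(1-p)/12$, so $W\sim\mathrm{Bern}(p)$. Using $h(y)\le y\log(e/y)$ and $-\log y\ge1-y$, we get
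$$
H(W|X)\le r(\ell+2+2\log12)/12\le r(\ell+7)/12,
$$
$$
H(W)=r\ell-p^2\log p-(1-p)^2\log(1-p)\ge r(\ell+1).
$$
Thus $I(X;W)\ge r(11\ell+5)/12$. This is at least $2H(W|X)$ because $\ell\ge1$. Moreover,
$$
4I(X;W)\ge s\,\frac{11\ell+5}{6\ell+18}.
$$
If $\ell\ge2.6$, the right side is at least $s\ge\log(1+s)$. Otherwise $s>11.2e^{-2.6}>0.8$, so $\log(1+s)\le3s/4$, while the fraction exceeds $3/4$ for all $\ell\ge\log4$. ∎

*Proof of Lemma 5.* Let $P_x$ be the distribution of $W$ given $S=x$, so that $P_0$ corresponds to $Y\sim\mathrm{CN}(0,1)$. Put $\epsilon_x=I(Y;W|S=x)$ and $\epsilon=\mathsf E\epsilon_S$. The likelihood ratio between $\mathrm{CN}(0,1)$ and $\mathrm{CN}(x,1)$, in either direction, has second moment $e^{2|x|^2}$. By the Cauchy–Schwarz and Pinsker inequalities,
$$
\|P_x-P_0\|_1\le\mathsf E_{Y\sim\mathrm{CN}(0,1)}\|P_{W|Y}-P_x\|_1\le e^{|x|^2}\sqrt{2\epsilon_x}.
$$
Data processing gives $\chi^2(P_x\|P_0)\le e^{2|x|^2}$. Since $f\log f-f+1\le|f-1|^{3/2}$ for $f\ge0$,
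$$
D(P_x\|P_0)\le\bigl(\|P_x-P_0\|_1\,\chi^2(P_x\|P_0)\bigr)^{1/2}\le e^{3|x|^2/2}(2\epsilon_x)^{1/4}.
$$
Fix $a>0$ and put $\pi=\mathsf P(|S|>a)\le s/a^2$. Conditioning on whether $|S|>a$ and applying Jensen's inequality gives
$$
I(S;W)\le h(\pi)+\pi\log(1+s/\pi)+e^{3a^2/2}(2\epsilon)^{1/4}.
$$
Let $\epsilon\to0$ and then $a\to\infty$. ∎
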